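# Polynomial-Time Inpainting with Local Latent Diffusion Models when the Mask Boundary Is One-Dimensional

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time posterior sampler for block inpainting with nonlinear, spatially local latent diffusion models. The autoencoder must have a bounded receptive field. The denoiser must be Lipschitz, have bounded oscillation, and have a range that grows at most in proportion to the noise level, with constants independent of the image size. We assume no log-concavity, linear structure or unique recoverability.

Consider an $n\times n$ image with a fixed finite pixel alphabet and a hole bounded by a fixed number of monotone curves. Our sampler is within $2\delta+\varepsilon$ of the posterior in expected total variation, where $\delta$ is the total variation distance between the model's forward and reverse processes. Its cost is polynomial in $n$, $1/\varepsilon$ and the number of diffusion steps.

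For a mask boundary of dimension $s\in(1,2]$, the cost gains a factor $\exp(O(n^{s-1}))$. If learning parity with noise is hard, some such masks admit no polynomial-time sampler for this class of models. If it is exponentially hard, the exponent $n^{s-1}$ is optimal.

## 1 Introduction

We study inpainting with a pre-trained latent diffusion model [1]. A missing region can be filled by a network trained for that purpose, or by conditioning a general generative model on the observed pixels. The second approach needs no new training and, if carried out correctly, returns a sample from the posterior. Practical methods such as DPS [2] only approximate the conditioning.

Rout et al. [3] brought this approach to latent models with their algorithm PSLD. They identified inconsistency at the edge of the mask as an obstacle, and addressed it with a *gluing* objective that pastes in the observed pixels and re-encodes the result. They asked whether a pre-trained latent model can provably solve inverse problems. Their answer covers a two-step diffusion, a linear autoencoder, and Gaussian data on a subspace that the measurements determine uniquely.

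Some structural assumption is unavoidable. Gupta et al. [4] showed that, if one-way functions exist, inpainting can be intractable even with accurate scores. Efficient posterior samplers are known under log-concavity conditions [5, 6], and for sparse priors with random measurements [7]. Particle methods that run along diffusion time converge as the number of particles grows [8, 9, 10], but by [4] that number cannot be polynomial in general.

This paper uses the spatial structure of the networks. Image autoencoders are largely convolutional, and trained denoisers have been observed to act on a neighborhood that grows with the noise level [11, 12]. Hu et al. [13] relate such locality to properties of the data. We show that, for local models, the boundary of the mask governs the cost of inpainting.

**The paper makes three contributions.**

1. We give a sampler that glues the image together recursively with importance weights. For local autoencoders and local Lipschitz denoisers of bounded oscillation, it runs in polynomial time whenever the mask boundary is one-dimensional. The denoiser may see the whole image at the highest noise levels. To our knowledge, this is the first polynomial-time total variation guarantee for block inpainting that assumes only locality, regularity and accuracy of the networks.
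2. For the same models and a boundary of dimension $s>1$, we bound the cost by $\exp(O(n^{s-1}))$ times a polynomial.
3. Assuming that learning parity with noise (LPN) is hard, we show that dimension one is the exact worst-case threshold for polynomial time. In particular, block inpainting is hard for videos. It is also hard for images if only the encoder is allowed to be nonlocal.

**Borrowed ideas.** Conditioning on a forward trajectory of the observed coordinates is due to Trippe et al. [8]. Our particle scheme is divide-and-conquer sequential Monte Carlo [14, 15], and its second-moment expansion is in the spirit of [16]. The choice of cuts follows nested dissection [17] and Arora's averaging argument [18]. One-dimensional interfaces have been exploited for planar spin systems [19] and shallow quantum circuits [20]. Lemma A.2 is a bound of Lieb–Robinson type [21]. The lower bound adapts the spatially local encoding of noisy parities of Applebaum, Ishai and Kushilevitz [22].

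The new step is a change of variables on a band that shrinks with the noise level. It lets us cut a diffusion across the mask boundary at a cost of $O(\log n)$ nats, however many steps the diffusion takes.

## 2 Background and Method

**Notation.** Sites form the grid $V=\{0,\dots,n-1\}^d$, where $n\ge2$ and $d\ge2$ is fixed. Images have $d=2$ and videos have $d=3$. Distances between sites are in $\ell_\infty$, and norms of channel vectors are Euclidean. We write $\langle t\rangle=\max(1,t)$. The letter $C$ denotes constants that depend only on $d$.

An image is $x=(x_v)_{v\in V}\sim p$ and a latent is $z\in(\mathbb R^c)^V$. A coarser latent grid is included by padding it with independent Gaussian sites that the networks ignore. Fix times $0=\tau_0<\dots<\tau_T=1$ and put $h_i=\tau_{i+1}-\tau_i$. We use stochastic localization coordinates [23]. A latent diffusion model defines two laws for $(x,u_0,\dots,u_T)$.

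The **forward law** $P$ draws $x\sim p$ and encodes it as $z=\mathcal E(x,\zeta)$, where $\zeta$ is independent randomness. It then sets $u_i$ to $\tau_i z$ plus an independent standard Brownian bridge at time $\tau_i$. Thus $u_T=z$.

The **reverse law** $Q$ uses independent standard Gaussians $\xi_i$:
$$u_0=0,\qquad u_{i+1}=u_i+h_i\,b_i(u_i)+\sqrt{h_i}\,\xi_i,\qquad x=\mathcal D(u_T).\tag{1}$$

Suppose that $z$ is a clean code $\bar z$ plus unit Gaussian noise. Then, under $P$, $u_i/\tau_i$ is $\bar z$ at noise level $\sigma_i=\tau_i^{-1/2}$. In that case $b_i$ is the denoiser, and (1) is a rescaling of the usual DDPM sampler. Standard Gaussian latents, as in the analysis of [3], correspond to $b_i=0$.

The **model error** is $\delta=\mathrm{TV}(P,Q)$. It is at most $P(\mathcal D(z)\ne x)$ plus the distance between the two laws of the latent trajectory. The latter is what standard analyses bound by the $L^2$ score error and the discretization error [24].

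### 2.1 Method

We observe $y=x_S$. Both $S$ and the hole $H=V\setminus S$ are nonempty. Let $I(v)$ be the set of sites within distance $a$ of $v$, and suppose that coordinate $v$ of the encoder and of the decoder reads only $I(v)$. Define
$$K=\{v:I(v)\subset S\},\qquad U=V\setminus K,\qquad Y=\{v\in S:I(v)\not\subset K\}.$$
These are the *known* latent sites, the *unknown* latent sites and the *seam* pixels.

Fix a rounding map $[\cdot]$ on pixel values with $\Lambda$ possible outputs. For a finite pixel alphabet it is the identity. The **evidence** $o$ consists of the latent trajectories on $K$ and the values $q_v=[x_v]$ for $v\in Y$. Under $P$, it can be drawn from $y$ alone.

**A shrinking band.** Fix widths $\ell_0\ge\ell_1\ge\dots\ge\ell_T\ge a$. Call $v$ *tracked* at step $i$ if $\operatorname{dist}(v,S)\le\ell_i$. We describe a trajectory by variables $\omega_{i,v}$. At a tracked site, $\omega_{i,v}$ is the increment $u_{i+1,v}-u_{i,v}$. At any other site, it is the noise $\sqrt{h_i}\,\xi_{i,v}$.

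Known sites are always tracked, so their variables belong to $o$. Write $\omega_A$ for the variables on $A\cap U$. Let $\mu$ be the product measure under which $\omega_{i,v}\sim\mathcal N(0,h_iI_c)$ for $v\in U$.

**Running the model on part of the grid.** For $A\subset V$, define $u^A$ to be zero on $U\setminus A$. On all other sites, let $u^A_0=0$ and
$$u^A_{i+1,v}=u^A_{i,v}+\omega_{i,v}+\mathbf 1\{v\text{ is not tracked at step }i\}\,h_i\,b_{i,v}(u^A_i).$$
Let $A^\circ$ be the set of sites whose neighborhood of radius $a+1$ in $V$ lies in $A$. The weight of $A$ is
$$F_A(\omega_A;o)=\prod_{i<T}\ \prod_{\substack{v\in A\\ \text{tracked at }i}}\exp\Big(b_{i,v}(u_i^A)\cdot\omega_{i,v}-\tfrac{h_i}{2}|b_{i,v}(u_i^A)|^2\Big)\prod_{v\in Y\cap A^\circ}\Lambda\,\mathbf 1\{[\mathcal D_v(u_T^A)]=q_v\}.\tag{2}$$

Finally, split $V$ recursively into two boxes until only single sites remain. Appendix A specifies the widths, the splits and the number of particles $N$.

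> **Algorithm 1 (Recursive gluing).**
>
> 1. Draw the evidence $o$ from $y$ with the encoder and the forward process.
> 2. For a single site $A$, let $\hat\pi_A$ be the normalization of $F_A\mu$.
> 3. For each box $A$ with children $A',A''$, working upward, draw $N$ independent pairs from $\hat\pi_{A'}\otimes\hat\pi_{A''}$. Weight each pair by $F_A/(F_{A'}F_{A''})$, and let $\hat\pi_A$ be the normalized weighted empirical measure. If all weights vanish, stop and return an arbitrary image.
> 4. Draw $\omega\sim\hat\pi_V$ and return $\hat x=\mathcal D(u_T^V)$.

The measures in step 2 can be sampled exactly. A known site has no variables. An unknown site has $A^\circ=\emptyset$, so it suffices to run (1) at that site, with the known trajectories supplied and the other unknown sites set to zero.

## 3 Theoretical Results

We state the assumptions, then the guarantees for pixel-space and latent models, then the lower bounds. Appendix A contains the proofs.

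### 3.1 Problem Setup

The model has parameters $r,L\ge1$, $B\ge0$ and $R\in[1,n]$. Put
$$\theta_i=\tau_i+R^{-d},\qquad \lambda_i=\theta_i^{-1/d}.$$

**Assumption 3.1 (Local autoencoder).** For some integer $0\le a\le r$, $\mathcal E_v$ depends only on $(x_{I(v)},\zeta)$ and $\mathcal D_v$ depends only on $z_{I(v)}$.

**Assumption 3.2 (Local denoiser).** The steps satisfy $h_i\le\theta_i$. For all $i,v,u,u'$,
$$|b_{i,v}(u)-b_{i,v}(u')|\le\max_{v'\in V}\ e^{-|v-v'|/(r\lambda_i)}\min\Big\{\frac{L}{\theta_i}|u_{v'}-u'_{v'}|,\ B\Big\}.\tag{3}$$

The encoder and decoder need only be measurable. For (3), it suffices that $b_{i,v}$ has receptive radius $r\lambda_i$, is bounded by $B/(2e)$, and is $(L/e)$-Lipschitz in $u/\theta_i$ for the maximum norm over sites. Exponential tails are also allowed.

The choice $R=1$ describes a denoiser of fixed range. For $d=2$ and $R=n$, the range is of order $r\min(\sigma_i,n)$. This is the scaling of the Wiener filter for a $1/f^2$ power spectrum.

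The **boundary** $\Gamma$ of the mask is the set of sites that have both an observed and a missing pixel within distance one.

**Assumption 3.3 (Boundary dimension).** The mask is $(\kappa,s)$-*regular*, with $1\le s\le d$. This means that for all $1\le\ell\le\rho$, every $\ell$-separated subset of $\Gamma$ has at most $\kappa(\rho/\ell)^s$ points in any cube of side $\rho$.

A planar curve along which both coordinates are monotone meets $O(\rho/\ell)$ cells of side $\ell$ inside a square of side $\rho$. A hole bounded by $k$ such curves is therefore $(O(k),1)$-regular. This covers boxes, convex holes, polygons, spline outlines and their complements, of any size. Every mask is $(2^d,d)$-regular.

### 3.2 Posterior Sampling using a Pixel-space Diffusion Model

We begin with the case in which the encoder and decoder are the identity.

**Theorem 3.4 (Inpainting in Pixel Space).** *Let $d=2$, let Assumption 3.2 hold, and let the mask be $(\kappa,1)$-regular. For every $\varepsilon\in(0,1)$, Algorithm 1 achieves*
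$$\mathbb E_y\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid y),\,p(\cdot\mid y)\big)\le2\delta+\varepsilon$$
*with $O\big(Tn^8\varepsilon^{-3}(2R)^{C\kappa r^2L^2B^2}\big)$ evaluations of the denoiser.*

Here $x$ may be a clean image plus unit Gaussian noise, so that $y$ is the usual noisy measurement. The corresponding signal-to-noise ratio need not be small.

### 3.3 Posterior Sampling using a Latent Diffusion Model

Let $\tilde y=(x_{S\setminus Y},[x_Y])$ be the measurement with its seam pixels rounded. **If the pixel alphabet is finite, or if $a=0$, then $\tilde y=y$.** Otherwise the rounding affects only pixels within distance $2a$ of the hole.

**Theorem 3.5 (Inpainting in Latent Space).** *Let Assumptions 3.1–3.3 hold, and define*
$$W_*=C\kappa r^d\,(B^2L^d+\log\Lambda)\,\Psi,\qquad \Psi=\begin{cases}\log(2R),&s=1,\\ n^{s-1}/(s-1),&s>1.\end{cases}$$
*For every data distribution $p$ and every $\varepsilon\in(0,1)$, Algorithm 1 achieves*
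$$\mathbb E_{\tilde y}\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid\tilde y),\,p(\cdot\mid\tilde y)\big)\le2\delta+\varepsilon.$$
*It evaluates the encoder once, and evaluates the denoiser and decoder $O(Tn^{4d}\varepsilon^{-3}e^{W_*})$ times. The number of real arithmetic operations and elementary random draws is larger by at most a factor $\mathrm{poly}(n,c)$.*

For $s=1$ and constant $\kappa,r,L,B,\Lambda$, the cost is polynomial for every $R\le n$. If $R$ is also constant, the degree of the polynomial depends only on $d$. If $\kappa,r,L,B$ and $\log\Lambda$ are polylogarithmic in $n$, the cost for $s=1$ is quasi-polynomial.

### 3.4 Hardness beyond One-Dimensional Boundaries

In the problem $\mathrm{LPN}_k$, we are given $(G,Gw+\mathbf e)$ and must find $w$. Here $G\in\mathbb F_2^{10k\times k}$ and $w\in\mathbb F_2^k$ are uniform, and $\mathbf e$ has independent $\mathrm{Bernoulli}(1/4)$ entries. The *LPN assumption* says that no polynomial-time algorithm succeeds with probability $1/3$ for infinitely many $k$. The *exponential LPN assumption* says the same for time $2^{c_0k}$, for some $c_0>0$.

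A set *contains a $k$-fence* if it contains $k$ rows and $10k$ columns of some axis-parallel two-dimensional square of sites. Call a model *elementary* if it has $T=R=1$, $b_0=0$, $\delta=0$, autoencoder radius $a=2$, and at most $C$ pixel values. Elementary models satisfy Assumptions 3.1 and 3.2 with constant parameters.

**Theorem 3.6 (Hard Masks).** *Suppose that $\Gamma$ contains a given $k$-fence. Suppose that an algorithm, given a full description of any elementary model, samples its posterior for this mask in time $t$ with expected total variation error at most $1/2$. Then $\mathrm{LPN}_k$ can be solved in time $t+\mathrm{poly}(n)$ with probability $1/2-o(1)$.*

*The same holds when $d=2$, $n$ is even, the hole is the left half of the image and $k=\lfloor n/20\rfloor$, provided that the encoder may be any polynomial-time randomized map.*

**Corollary 3.7 (Threshold at Dimension One).** *Under the LPN assumption, none of the following families has a polynomial-time sampler with error $1/2$ for all elementary models. Under the exponential LPN assumption, the stated times are necessary.*

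1. *For each fixed $s\in(1,2]$, a family of $(O(1),s)$-regular image masks: time $2^{\Omega(n^{s-1})}$.*
2. *Images with alternate rows missing: time $2^{\Omega(n)}$.*
3. *Videos with a central cube of side $n/2$ missing: time $2^{\Omega(n)}$.*

*In each case Theorem 3.5 matches the exponent up to a constant factor.*

These results have three consequences.

- **The boundary sets the cost.** The area of the hole does not enter the exponent $W_*$.
- **The encoder matters.** Under LPN, a local decoder and an exact latent score do not suffice for block inpainting. A local encoder makes the problem tractable, which supports the use of the encoder in [3].
- **Fine discretization is cheap.** The exponent does not depend on $T$, even though $T$ denoiser calls in sequence can carry information across the whole image.

## 4 Conclusion

For local latent diffusion models with constant parameters, recursive gluing samples the inpainting posterior in polynomial time when the mask boundary is one-dimensional, up to the model's own error. Under LPN, no larger boundary dimension allows such a guarantee.

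**Limitations.** The exponents are large, so Algorithm 1 is not a practical method, and we do not analyze the gradient update of PSLD. A small $\delta$ requires an autoencoder that reconstructs exactly with high probability. The cost is exponential in $B^2$, which scales with the terminal signal-to-noise ratio. Strong global attention in the autoencoder, or in the denoiser at low noise, is not covered.

## Appendix A. Technical Proofs

**Parameters and the cost of a cut.** Set
$$\alpha=(d+1)L,\qquad \ell_i=6\alpha r\lambda_i .$$
Since $\theta_i\le2$, we have $\lambda_i\ge1/2$ and $\ell_i\ge3\alpha r\ge\max(1,a)$. For nonempty $\Sigma\subset\mathbb R^d$ and $\ell\ge1$, define
$$m_\ell(\Sigma)=\sum_{v\in V}\Big(\Big\langle\frac{\operatorname{dist}(v,\Sigma)}{\ell}\Big\rangle\Big\langle\frac{\operatorname{dist}(v,\Gamma)}{\ell}\Big\rangle\Big)^{-2d-2},$$
$$W(\Sigma)=8B^2\sum_{i<T}h_i\,m_{\ell_i}(\Sigma)+m_{2r}(\Sigma)\log\Lambda .$$
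The function $W$ is subadditive under unions. We also use
$$\operatorname{dist}(v,\Gamma)\le\max\{\operatorname{dist}(v,S),\operatorname{dist}(v,H)\}.\tag{4}$$
Indeed, the ball of that radius in $V$ is connected and meets both $S$ and $H$, so it contains adjacent pixels of opposite types.

### A.1 Cut models

Let $\nu$ be the product law on evidence under which the known increments are $\mathcal N(0,h_iI_c)$ and each $q_v$ is uniform on its $\Lambda$ values. For a partition $\mathcal P$ of $V$, put $F_{\mathcal P}=\prod_{A\in\mathcal P}F_A$.

**Lemma A.1.**

1. *$F_{\mathcal P}$ is a probability density with respect to $\mu\otimes\nu$.*
2. *Under $Q$, the pair $(\omega,o)$ has density $F_V$, and $u=u^V$.*
3. *If $A'\subset A$ and $F_A>0$, then $F_{A'}>0$.*

*Proof.* Generate the variables in order of $i$. At a tracked site $v$ in block $A$, draw $\omega_{i,v}$ from $\mathcal N(h_ib_{i,v}(u_i^A),h_iI_c)$. At any other site, draw it from $\mathcal N(0,h_iI_c)$. The means depend only on earlier variables. Finally, for $v\in Y\cap A$, set $q_v=[\mathcal D_v(u_T^A)]$ if $v\in A^\circ$, and draw $q_v$ uniformly otherwise. The resulting density is $F_{\mathcal P}$. For $\mathcal P=\{V\}$, this procedure is (1). This proves parts 1 and 2.

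Only the pixel factors in (2) can vanish. If $v\in Y\cap(A')^\circ$, then $v\in A^\circ$, and the sites of $I(v)$ lie in $A'$ and are always tracked. On $I(v)$, both $u_T^{A'}$ and $u_T^A$ therefore equal $\sum_i\omega_i$. So each pixel factor of $F_{A'}$ is also a factor of $F_A$. ∎

### A.2 The effect of a cut

A nonempty set $\Sigma$ *separates* $\mathcal P$ if $|v-v'|\ge\operatorname{dist}(v,\Sigma)$ whenever $v$ and $v'$ lie in different blocks.

A cut perturbs the trajectory inside the hole, and the perturbation can grow with time. The next lemma shows that the tracked band recedes quickly enough to avoid this growth.

**Lemma A.2.** *Let $\Sigma$ separate $\mathcal P$. For every $(\omega,o)$, every $A\in\mathcal P$ and every $v\in A$ tracked at step $i$,*
$$|b_{i,v}(u_i^V)-b_{i,v}(u_i^A)|\le eB\Big(\Big\langle\frac{\operatorname{dist}(v,\Sigma)}{\ell_i}\Big\rangle\Big\langle\frac{\operatorname{dist}(v,\Gamma)}{\ell_i}\Big\rangle\Big)^{-d-1}.$$

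*Proof.* For any site $v$, with block $A$, define
$$\Delta_i(v)=|u^V_{i,v}-u^A_{i,v}|,\qquad \beta_i(v)=|b_{i,v}(u^V_i)-b_{i,v}(u^A_i)|,\qquad \Phi_i(v)=\frac{\langle\operatorname{dist}(v,S)/\ell_i\rangle^{2\alpha}}{\langle\operatorname{dist}(v,\Sigma)/\ell_i\rangle^{\alpha}}.$$
We prove by induction that, for all $v$,
$$\Delta_i(v)\le\frac{B\theta_i}{L}\,\Phi_i(v),\tag{5}$$
$$\beta_i(v)\le B\,\Phi_i(v)\,e^{-3\alpha\operatorname{dist}(v,U)/\ell_i}.\tag{6}$$
Inequality (5) holds at $i=0$, because $\Delta_0=0$.

*Step 1: (5) implies (6).* Apply (3) to $u_i^V$ and $u_i^A$. Fix $v'$ and put $t=|v-v'|/\ell_i$. The exponential factor in (3) equals $e^{-6\alpha t}$. There are three cases for the minimum in (3).

- If $v'\in K$, the two inputs agree and the minimum is zero.
- If $v'\in U\cap A$, the minimum is at most $B\Phi_i(v')$ by (5). Moving from $v$ to $v'$ changes each bracket in $\Phi_i$ by a factor of at most $1+t\le e^t$. Hence $\Phi_i(v')\le e^{3\alpha t}\Phi_i(v)$.
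- If $v'\in U\setminus A$, the minimum is at most $B$. Separation gives $\Phi_i(v)\ge\langle t\rangle^{-\alpha}\ge e^{-3\alpha t}$.

In the last two cases the term in (3) is at most $B\Phi_i(v)e^{-3\alpha t}$. This proves (6).

*Step 2: (5) and (6) imply (5) at step $i+1$.* If $v$ is tracked at step $i$, it was tracked at all earlier steps, so $\Delta_{i+1}(v)=0$. Otherwise,
$$\Delta_{i+1}(v)\le\Delta_i(v)+h_i\beta_i(v)\le\frac{B\theta_i}{L}\Big(1+\frac{Lh_i}{\theta_i}\Big)\Phi_i(v).$$
Put $\varrho=\ell_i/\ell_{i+1}=(1+h_i/\theta_i)^{1/d}$. Since $\operatorname{dist}(v,S)>\ell_i$, passing from $i$ to $i+1$ multiplies the numerator of $\Phi$ by exactly $\varrho^{2\alpha}$. It multiplies the denominator by at most $\varrho^\alpha$. As $\alpha/d\ge L\ge1$, Bernoulli's inequality gives
$$\Phi_{i+1}(v)\ge\varrho^\alpha\Phi_i(v)\ge(1+Lh_i/\theta_i)\,\Phi_i(v).$$
Together with $\theta_{i+1}\ge\theta_i$, this completes the induction.

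*Step 3: tracked sites.* If $v$ is tracked, the numerator of $\Phi_i(v)$ is one. Every unknown site is within distance $r$ of $H$, and $3\alpha r/\ell_i\le1$. Therefore
$$e^{-3\alpha\operatorname{dist}(v,U)/\ell_i}\le e\,\langle\operatorname{dist}(v,H)/\ell_i\rangle^{-\alpha}\le e\,\langle\operatorname{dist}(v,\Gamma)/\ell_i\rangle^{-\alpha}.$$
The last inequality uses (4) and $\operatorname{dist}(v,S)\le\ell_i$. Substitute this into (6) and use $\alpha\ge d+1$. ∎

**Lemma A.3.** *If $\Sigma$ separates $\mathcal P$, then $\mathbb E_Q[F_V/F_{\mathcal P}]\le e^{W(\Sigma)}$.*

*Proof.* As in Lemma A.1, the pixel factors of $F_{\mathcal P}$ cancel against factors of $F_V$. Each remaining pixel factor is at most $\Lambda$. It belongs to a site $v\in Y$ within distance $a+1$ of another block, so $\operatorname{dist}(v,\Sigma)\le2r$. By (4), also $\operatorname{dist}(v,\Gamma)\le2a\le2r$. Hence there are at most $m_{2r}(\Sigma)$ such factors.

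For a tracked site $v\in A$, put $D_{i,v}=b_{i,v}(u_i^V)-b_{i,v}(u_i^A)$. Under $Q$ we have $\omega_{i,v}=h_ib_{i,v}(u_i^V)+\sqrt{h_i}\,\xi_{i,v}$. The ratio of the two Gaussian factors at $(i,v)$ is therefore
$$\exp\Big(\sqrt{h_i}\,D_{i,v}\cdot\xi_{i,v}+\tfrac{h_i}{2}|D_{i,v}|^2\Big).$$
Given the steps before $i$, the product of these ratios over tracked $v$ has mean $\exp(h_i\sum_v|D_{i,v}|^2)$. By Lemma A.2 and $e^2\le8$, this is at most the deterministic number $\exp(8B^2h_im_{\ell_i}(\Sigma))$. Take conditional expectations from the last step to the first. ∎

### A.3 Every box has a cheap cut

Identify a box $A$ with the solid $A+[-\frac12,\frac12]^d$. Suppose its longest side has $\rho\ge2$ sites. Its *candidate cuts* are the $\rho-1$ cross-sections perpendicular to that side that lie midway between consecutive layers of sites.

**Lemma A.4.** *Every box with at least two sites has a candidate cut $\Sigma$ with $W(\Sigma)\le W_*/(2d+1)$.*

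*Proof.* Choose $\Sigma$ uniformly among the candidates. We first show that, for each $\ell\ge1$,
$$\mathbb E\,m_\ell(\Sigma)\le C\kappa\,\ell^d\langle n/\ell\rangle^{s-1}.\tag{7}$$

Let $\Gamma_\ell$ be a maximal $\ell$-separated subset of $\Gamma$. Fix $v$, and let $g$ be a nearest point of $\Gamma_\ell$. Write $t_1=\langle\operatorname{dist}(v,\Sigma)/\ell\rangle$ and $t_2=\langle\operatorname{dist}(v,\Gamma)/\ell\rangle$. Then
$$\langle|v-g|/\ell\rangle\le2t_2,\qquad \langle\operatorname{dist}(g,\Sigma)/\ell\rangle\le t_1+2t_2\le3t_1t_2.$$
The product of the two left sides is at most $6(t_1t_2)^2$. Since $\sum_v\langle|v-g|/\ell\rangle^{-d-1}\le C\ell^d$ for each fixed $g$,
$$m_\ell(\Sigma)\le C\ell^d\sum_{g\in\Gamma_\ell}\langle\operatorname{dist}(g,\Sigma)/\ell\rangle^{-d-1}.$$

Put $\bar\rho=\max(\rho,\ell)$. At most $\kappa(4\bar\rho/\ell)^s$ points of $\Gamma_\ell$ lie within $2\bar\rho$ of the center of $A$. There are at least $\rho/2$ candidate cuts, at unit spacing, so each of these points contributes at most $\min(1,C\ell/\rho)\le C\ell/\bar\rho$ on average.

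For $j\ge1$, at most $\kappa(2^{j+2}\bar\rho/\ell)^s$ points lie at distance in $(2^j\bar\rho,2^{j+1}\bar\rho]$ from the center. Each is at least $2^{j-1}\bar\rho$ from $\Sigma$. As $s\le d$, these shells contribute at most $C\kappa$ in total. Since $\bar\rho/\ell\le\langle n/\ell\rangle$, this proves (7).

Now $\ell_i^d=(6\alpha r)^d/\theta_i$, and $\langle n/\ell_i\rangle\le n\theta_i^{1/d}$ because $R\le n$. Hence
$$\mathbb E\,W(\Sigma)\le C\kappa r^dn^{s-1}\Big(B^2L^d\sum_{i<T}h_i\,\theta_i^{\frac{s-1}{d}-1}+\log\Lambda\Big).$$
Since $\theta_{i+1}=\theta_i+h_i\le2\theta_i$, the sum is at most $2\int_{R^{-d}}^2\theta^{(s-1)/d-1}\,d\theta$. This is at most $2d\log(2R)$ if $s=1$, and at most $4d/(s-1)$ if $s>1$. The claim follows once the constant in $W_*$ is large enough. ∎

Algorithm 1 splits each box along a candidate cut that minimizes $W$. These cuts depend only on the mask and the parameters, and can be computed with $T\cdot\mathrm{poly}(n)$ operations.

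### A.4 The particle error

Let $M=n^d$, which exceeds the number of internal nodes of the tree of boxes. Set
$$N=\lceil128\,M^3\varepsilon^{-3}e^{W_*}\rceil .$$

**Lemma A.5.** *Suppose that the evidence is drawn from $Q$. Then steps 2–4 of Algorithm 1 satisfy*
$$\mathbb E_o\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid o),\,Q(x\in\cdot\mid o)\big)\le\varepsilon.$$

*Proof.* Put $Z_A(o)=\int F_A\,d\mu$ and $Z_{\mathcal P}=\prod_{A\in\mathcal P}Z_A$. By Lemma A.1, each $Z_{\mathcal P}$ is a probability density with respect to $\nu$, and $Z_V$ is the density of $o$. For $Q$-almost every $o$, part 3 of that lemma shows that all $Z_A$ are positive. They are then also finite, because $Z_AZ_{V\setminus A}$ is integrable.

Fix such an $o$. Write $f_A=F_A/Z_A$ and $\pi_A=f_A\mu$, so that $\pi_V=Q(\omega\in\cdot\mid o)$. At an internal node put $g_A=f_A/(f_{A'}f_{A''})$, with $0/0=0$. Then $\pi_A=g_A\cdot(\pi_{A'}\otimes\pi_{A''})$.

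*Step 1: an unbiased comparison process.* Let $J=2M/\varepsilon$. We define random finite measures $\eta_A$ from the leaves upward. At a leaf, $\eta_A=\pi_A$. At an internal node, let $t_A$ be the total mass of $\eta_{A'}\otimes\eta_{A''}$.

- If $0<t_A\le J$, draw $\omega^1,\dots,\omega^N$ independently from $(\eta_{A'}\otimes\eta_{A''})/t_A$. Let $\eta_A$ put mass $t_Ag_A(\omega^k)/N$ at each $\omega^k$.
- Otherwise, set $\eta_A=g_A\cdot(\eta_{A'}\otimes\eta_{A''})$.

In both cases, the mean of $\eta_A$ given its children is $g_A\cdot(\eta_{A'}\otimes\eta_{A''})$. The children are independent, so by induction $\mathbb E\eta_A=\pi_A$ and $\mathbb Et_A=1$. By Markov's inequality, all $t_A$ are at most $J$ except with probability $M/J=\varepsilon/2$.

Couple this process with the algorithm by using the same random draws. If all $t_A\le J$, then either the normalization of $\eta_V$ is $\hat\pi_V$, or $\eta_V=0$ and the algorithm stops early.

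*Step 2: the second moment.* Let $\chi_A$ be the measure $g_A^2\cdot(\pi_{A'}\otimes\pi_{A''})$, placed on the diagonal of the space of pairs of configurations. Separate pairs of distinct particles from pairs of equal particles. Sampling occurs only when $t_A\le J$, so, as measures on pairs,
$$\mathbb E[\eta_A^{\otimes2}]\le g_A^{\otimes2}\cdot\big(\mathbb E[\eta_{A'}^{\otimes2}]\otimes\mathbb E[\eta_{A''}^{\otimes2}]\big)+\frac JN\,\chi_A .$$

Expand this inequality from the root. Each term is indexed by the family $\mathcal F$ of internal nodes at which the second summand was chosen. The boxes of $\mathcal F$ are pairwise disjoint. Let $O$ be the set of sites outside them.

The factors $g_A$ at the expanded nodes, together with the leaf densities in $O$, telescope to $f_V/\prod_{A\in\mathcal F}f_A$. Also, $\chi_A$ has density $f_A^2/(f_{A'}f_{A''})$ on the diagonal. For a test function $0\le\varphi\le1$, the term of $\mathcal F$ in the bound on $\mathbb E[\eta_V(\varphi)^2]$ is therefore $(J/N)^{|\mathcal F|}$ times
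$$\int\frac{\big(\int\varphi f_V\,d\mu(\omega_O)\big)^2}{\prod_{A\in\mathcal F}f_{A'}f_{A''}}\,d\mu(\omega_{V\setminus O}).\tag{8}$$

For $\mathcal F=\emptyset$, this is $\pi_V(\varphi)^2$. For nonempty $\mathcal F$, let $\mathcal P$ be the partition formed by $O$ and the children of the boxes of $\mathcal F$, with $F_\emptyset=1$. Since $f_O$ integrates to one, Cauchy–Schwarz in $\omega_O$ bounds (8) by
$$X_{\mathcal F}(o):=\int\frac{f_V^2}{\prod_{A\in\mathcal P}f_A}\,d\mu=\mathbb E_Q\Big[\frac{F_V}{F_{\mathcal P}}\,\Big|\,o\Big]\cdot\frac{Z_{\mathcal P}(o)}{Z_V(o)} .$$
Thus, uniformly in $\varphi$,
$$\sqrt{\operatorname{Var}\eta_V(\varphi)}\le\gamma(o):=\sum_{\mathcal F\ne\emptyset}(J/N)^{|\mathcal F|/2}\sqrt{X_{\mathcal F}(o)} .$$

*Step 3: averaging over the evidence.* Each of the $2d$ faces of a box in the tree lies on the outer surface of the grid or inside the cut of an ancestor. Let $\Sigma$ be the union, over $A\in\mathcal F$, of these ancestor cuts and the cut of $A$ itself.

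A segment joining sites in different blocks of $\mathcal P$ meets $\Sigma$, so $\Sigma$ separates $\mathcal P$. By subadditivity and Lemma A.4, $W(\Sigma)\le|\mathcal F|W_*$. Moreover, $\mathbb E_Q[Z_{\mathcal P}/Z_V]\le\int Z_{\mathcal P}\,d\nu=1$. Cauchy–Schwarz and Lemma A.3 now give
$$\mathbb E_o\sqrt{X_{\mathcal F}}\le e^{|\mathcal F|W_*/2}.$$
Our choice of $N$ ensures $\sqrt{Je^{W_*}/N}\le\varepsilon/(8M)$. Summing over all nonempty sets of internal nodes,
$$\mathbb E_o\,\gamma\le\Big(1+\frac{\varepsilon}{8M}\Big)^M-1\le\frac\varepsilon4 .$$

*Step 4: normalization.* For $0\le\varphi\le1$,
$$\Big|\frac{\eta_V(\varphi)}{\eta_V(1)}-\pi_V(\varphi)\Big|\le|\eta_V(1)-1|+|\eta_V(\varphi)-\pi_V(\varphi)| .$$
This also holds when $\eta_V=0$ and the ratio is given any value in $[0,1]$. Given $o$, the right side has mean at most $2\gamma(o)$.

Take $\varphi$ to be the indicator that $\mathcal D(u_T^V)$ lies in a given set. By Step 1, the output law is within $\varepsilon/2+2\gamma(o)$ of $Q(x\in\cdot\mid o)$ in total variation. Averaging over $o$ finishes the proof. ∎

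### A.5 Proofs of Theorems 3.5 and 3.4

By Assumption 3.1, the latents on $K$ depend only on $y$ and $\zeta$. The bridges are independent across sites and independent of the image. Step 1 of the algorithm therefore produces $(x,o)$ with its law under $P$. The remaining steps apply a fixed Markov kernel to $o$. We make three comparisons.

1. The laws of $(\tilde y,\hat x)$ under $P$ and under $Q$ differ by at most $\delta$.
2. Under $Q$, the pixels in $S\setminus Y$ are functions of the latents on $K$, so $\tilde y$ is a function of $o$. By Lemma A.5, the laws of $(\tilde y,\hat x)$ and $(\tilde y,x)$ under $Q$ differ by at most $\varepsilon$.
3. The laws of $(\tilde y,x)$ under $Q$ and under $P$ differ by at most $\delta$.

Under $P$, the laws of $(\tilde y,\hat x)$ and $(\tilde y,x)$ thus differ by at most $2\delta+\varepsilon$. They have the same first marginal, so their distance equals the expected distance between the conditional laws.

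The algorithm draws fewer than $MN$ pairs. Drawing and weighting one pair takes $O(T)$ denoiser evaluations and $O(1)$ decoder evaluations. This proves Theorem 3.5.

Theorem 3.4 is the case $d=2$, $s=1$, $a=0$. There $Y=\emptyset$, and we may take $\Lambda=1$. ∎

### A.6 Proof of Theorem 3.6

Give the square coordinates $\{0,\dots,m-1\}^2$. Let the fence have rows $a_1,\dots,a_k$ and columns $c_1,\dots,c_{10k}$. Fix an LPN matrix $G$. All arithmetic on bits is over $\mathbb F_2$.

**Hidden bits.** Place independent uniform bits on the fence:

- $w_{i,l}$ at $(a_i,l)$, for $0\le l<m$;
- $t_{j,l}$ at $(l,c_j)$, for $0\le l<m-1$;
- $p_j$ and $p_j'$ at $(0,c_j)$.

Set $w=(w_{i,0})_i$ and $\mathbf e_j=p_jp_j'$. Use the conventions $t_{j,-1}=\mathbf e_j$ and $t_{j,m-1}=0$.

**Check bits.** At the sites $(a_i,l)$ and $(l,c_j)$ respectively, define
$$\mathsf R_{i,l}=w_{i,l}+w_{i,l-1}\quad(1\le l<m),$$
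$$\mathsf C_{j,l}=t_{j,l}+t_{j,l-1}+\sum_{i:\,a_i=l}G_{ji}\,w_{i,c_j}\quad(0\le l<m).$$
Each check reads hidden bits within distance one. Summing along a column gives
$$\sum_l\mathsf C_{j,l}=(Gw+\mathbf e)_j+\sum_iG_{ji}\sum_{l=1}^{c_j}\mathsf R_{i,l}.\tag{9}$$

**The model.** Let the latents $z_v\in\mathbb R^4$ be independent standard Gaussians, and read the hidden bits at $v$ from the signs of $z_v$. Each fence site lies in $\Gamma$, so we can choose one missing and one observed pixel within distance one of it. The decoder writes the site's hidden bits into the missing pixel and its checks into the observed pixel. Unused slots hold zero. This decoder has radius two and uses at most $4\cdot3^d$ bits per pixel. Let $p$ be the law of its output.

The encoder reads the hidden bits from the image and draws Gaussians conditioned on those signs. It draws the unused latent coordinates freely. Then $P=Q$, so the model is elementary.

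**The reduction.** Given $w$ and $\mathbf e$, the row checks and the column checks with $l<m-1$ are independent and uniform. This is because they are an invertible triangular function of the bits $w_{i,l}$ with $l\ge1$ and the bits $t_{j,l}$. The last check of each column is then fixed by (9). From an LPN instance we can therefore generate $y$ with the correct joint law of $(G,w,y)$. Run the sampler on $y$, and read the bits $w(\hat x)$ from its output.

By (9), $y$ determines $Gw+\mathbf e$. Let $w^*(G,y)$ be the message of a nearest codeword. By Hoeffding's inequality, $\mathbf e$ has weight at most $3k$ with probability $1-o(1)$. For each nonzero $w'$, the vector $Gw'+\mathbf e$ is uniform, and has weight at most $3k$ with probability at most $e^{-0.8k}$. Since $2^ke^{-0.8k}\to0$, we have $w^*=w$ with probability $1-o(1)$.

The laws of $(G,y,\hat x)$ and $(G,y,x)$ differ by at most $1/2$. Hence $w(\hat x)=w^*$ with probability at least $1/2-o(1)$, and so $w(\hat x)=w$ with probability at least $1/2-o(1)$.

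**A nonlocal encoder.** Place the fence in a square of side $n/2$ in the observed half, with the first site of each row next to the hole. Write each check at its own site. Write only the bits $w_{i,0}$ into the adjacent missing pixels. The decoder is still local.

The full image determines every $w_{i,l}$, then $\mathbf e$ by (9), then every $t_{j,l}$. The encoder computes these bits, draws each pair $(p_j,p_j')$ uniformly subject to $p_jp_j'=\mathbf e_j$, and draws Gaussians with the resulting signs. It runs in polynomial time and gives $P=Q$. The reduction is unchanged. ∎

### A.7 Proof of Corollary 3.7

For the first family, let $n$ be a power of two. Let $\mathcal C$ be the set of integers in $[0,n)$ whose binary digits vanish outside the positions $1+\lceil j/(s-1)\rceil$, $j\ge0$. Position zero is the units digit, so every element of $\mathcal C$ is even.

Any $t$ consecutive positions include $(s-1)t+O(1)$ permitted ones. Hence $|\mathcal C|=\Theta(n^{s-1})$. For the same reason, the part of $\mathcal C$ in an interval of length $\rho$ is covered by $O((\rho/\ell)^{s-1})$ intervals of length $\ell$.

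Let the hole consist of all rows and columns indexed by $\mathcal C$. Inside a square of side $\rho$, its boundary is covered by $O((\rho/\ell)^s)$ squares of side $\ell$, so the mask is $(O(1),s)$-regular. Every missing pixel is within distance one of a pixel with two odd coordinates, and such pixels are observed. The hole therefore lies in $\Gamma$, and it contains a fence with $k=\lfloor|\mathcal C|/10\rfloor$.

For the second family, $\Gamma=V$. For the third, $\Gamma$ contains a face of the missing cube. Both masks are $(O(1),2)$-regular, and both boundaries contain fences with $k=\Omega(n)$.

In all three cases, Theorem 3.6 gives the lower bound and Theorem 3.5 gives the matching upper bound. ∎
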